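# Which Multiplier Does a Projection Neural Network Select? Undecidability and PSPACE-Hardness with a Fixed Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract:** The recurrent network of Alipour, Rostamy and Malek converges to a Karush-Kuhn-Tucker (KKT) point of a convex program. When the Lagrange multiplier is not unique, we ask which one it selects. We construct a single strictly feasible, strictly convex quadratic program, with Hessian condition number at most 6, for which it is undecidable whether the trajectory from a given rational state converges exactly to a prescribed KKT point. The same holds from the zero state when the matrices are fixed and the linear terms are the input. We also prove that finding the selected multiplier to within 1/4 is PSPACE-hard for a fixed number of neurons and identity Hessian, when the weights are written in binary and may be exponentially large. The first result comes from a self-dual program on which the network reproduces any prescribed system of rectified linear differential equations. The second comes from a billiard in a convex polytope of fixed dimension.

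**Key words:** Neural networks, convex quadratic programming, Lagrange multipliers, undecidability, PSPACE, billiards.

## INTRODUCTION

Projection dynamics solve constrained problems by relaxing towards a fixed point of the optimality conditions (Friesz *et al.*, 1994; Xia, 2004). Alipour *et al.* (2011) study a version with no adjustable parameter. Their Theorem 3 takes an equilibrium $u^*$ and asserts global convergence to it. If the multiplier is not unique, there are many equilibria, and what holds is convergence to one of them. Can one tell which?

Questions of this type have hard answers for other systems. Prediction is PSPACE-hard for the simplex method (Adler *et al.*, 2014; Fearnley and Savani, 2015) and for online gradient descent (Chatziafratis *et al.*, 2019). Symmetric Hopfield nets simulate space-bounded machines (Šíma and Orponen, 2003). In all these constructions the dimension grows with the input. Fixed dimension is reached by systems designed to compute (Moore, 1990; Branicky, 1995; Siegelmann and Sontag, 1995; Bournez, 2026). It is also reached by billiards with nonconvex tables (Reif *et al.*, 1994; Miranda and Ramos, 2025).

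We obtain fixed dimension for a convergent optimization network applied to strictly convex quadratic programs. Theorem 1 shows that deciding whether its limit is exactly a prescribed point is impossible, even for one well-conditioned program. Theorem 2 shows that approximating the limit is PSPACE-hard when large weights are allowed. To our knowledge, neither statement was known for a convex optimization flow of fixed dimension. In our programs, finding *some* KKT point is trivial.

Sections 2 and 3 describe the problem and the network. Section 4 proves undecidability, and Section 5 proves hardness of approximation. Two examples and the conclusions follow.

## 2. Problem Formulation

We consider programs with rational data,

$$\min\ \tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad Gx\ge d,\quad Ax=b,\quad x\ge0,\tag{1}$$

where $Q$ is symmetric positive definite. A program is *strictly feasible* if some feasible point satisfies all inequalities strictly. Let $u=(x,y,z)$, let $\Omega=R^n_+\times R^m_+\times R^r$, and put

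$$H(u)=(Qx+c-G^Ty-A^Tz,\ \ Gx-d,\ \ Ax-b).$$

The KKT points are the $u^*\in\Omega$ with $H(u^*)^T(u-u^*)\ge0$ for all $u\in\Omega$. We write $K$ for the Jacobian of $H$, $|\cdot|$ for the Euclidean norm, and $(\cdot)^+$ for the componentwise positive part.

## 3. Neural Network Model

For (1), the network of Alipour *et al.* (2011) is $\dot u=V(u):=P_\Omega(u-H(u))-u$, that is,

$$\dot x=-x+(x-Qx-c+G^Ty+A^Tz)^+,\qquad \dot y=-y+(y-Gx+d)^+,\qquad \dot z=b-Ax.\tag{2}$$

The field is Lipschitz, $\Omega$ is invariant, and the equilibria are the KKT points. The next lemma is their Lyapunov argument, based on the gap function of Fukushima (1992).

**Lemma 1:** Let $u^*$ be an equilibrium and $u_0\in\Omega$. Then $u(t)$ converges to some equilibrium, and

$$|u(t)-u^*|^2\le 2H(u^*)^T(u_0-u^*)+(1+\|K\|^2)|u_0-u^*|^2.\tag{3}$$

**Proof:** Put
$$E(u)=\max_{p\in\Omega}\{H(u)^T(u-p)-\tfrac12|u-p|^2\}+\tfrac12|u-u^*|^2 .$$
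The maximum is attained at $p=u+V$, so $\nabla E=H-K^TV+V+u-u^*$. The projection inequality $(H+V)^T(u-u^*+V)\le0$ gives

$$\dot E\le-H(u)^T(u-u^*)-V^TKV\le-(x-x^*)^TQ(x-x^*)-y^T(Gx^*-d)-\dot x^TQ\dot x\le0.$$

On $\Omega$ we have $2E(u)\ge|u-u^*|^2$. Since $H(u^*)^T(u^*-p)\le0$, the value $2E(u_0)$ is at most the right side of (3). This proves (3).

By LaSalle's principle, limit points satisfy $x=x^*$, $\dot x=0$ and $y^T(Gx^*-d)=0$, so they are equilibria. Applying (3) at such a point, from later and later starting times, gives convergence. ∎

## 4. Analysis of the Network Dynamics: Undecidability

Consider a system of rectified linear equations

$$\xi'=B(C\xi)^+.\tag{4}$$

Call an index $j$ a *source* if row $j$ of $C$ is zero. The next lemma uses a self-dual program in the sense of Dorn (1961).

**Lemma 2:** Let $\varepsilon>0$ and $M=I-\varepsilon CB$, and let $\bar x\ge0$ be supported on sources. Apply the network to

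$$\min\ x^TM(x-\bar x)\qquad\text{s.t.}\quad M(x-\bar x)\ge0,\quad x\ge0,$$

with $x(0)=y(0)$. Then $x(t)=y(t)$ for all $t$, and $B(x(t)-\bar x)=e^{-t}\xi(\varepsilon t)$, where $\xi$ solves (4) with $\xi(0)=B(x(0)-\bar x)$.

**Proof:** The objective has gradient $M(x-\bar x)+M^Tx$. When $y=x$, both equations of the network become
$$\dot x=-x+(\bar x+\varepsilon CB(x-\bar x))^+ .$$
So the diagonal is invariant. For each $j$, either $\bar x_j=0$ or row $j$ of $C$ vanishes. Hence $\dot x=-(x-\bar x)+\varepsilon(CB(x-\bar x))^+$. Multiply by $e^tB$. ∎

We next make (4) compute exactly. A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. A rule changes the state and either adds $0$ or $\pm1$ to one counter, or requires one counter to be zero, or requires it to be positive. The machine is *deterministic* (respectively *reversible*) if any two rules leaving (respectively entering) the same state are the two opposite tests of one counter.

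Morita (1996) simulates every deterministic counter machine by a deterministic reversible one. Applied to a universal machine (Minsky, 1967), this gives a fixed deterministic reversible machine for which it is undecidable whether the run on input $k$ is finite. We may assume that every run has at least one step.

The alternating registers below follow Branicky (1995). The second-order update is the standard device for reversible automata (Toffoli and Margolus, 1987).

**Lemma 3:** There are rational matrices $B,C$ and integer vectors $\xi^k$, computable from $k$, with the following property. The last coordinate $\lambda$ of the solution of (4) from $\xi^k$ vanishes identically if the run on $k$ is infinite, and takes a positive value otherwise.

**Proof:** Encode a configuration as $X\in\mathbb N^p$, listing the counters and the indicator vector of the state. Each rule adds a fixed vector to $X$. The zero pattern of $X$ determines the outgoing rule and, by reversibility, the incoming rule. Hence a run $X_0,X_1,\dots$ satisfies
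$$X_{i+1}=X_{i-1}+F(X_i),$$
where $F$ depends only on the zero pattern. Let $\chi(X)=1$ if no rule applies to $X$, and $\chi(X)=0$ otherwise. Set $F=0$ where $\chi=1$.

For $S\subseteq\{1,\dots,p\}$, let $I_S(X)$ be the indicator of $\sum_{l\in S}X_l=0$. These functions are the multilinear monomials in the zero indicators. So $F=\sum_SF_SI_S$ and $\chi=\sum_S\chi_SI_S$ with integer coefficients. Define

$$\hat F(\sigma,X)=\frac12\sum_SF_S\Big(\sigma-\sum_{l\in S}X_l\Big)^+,$$

and define $\hat\chi$ in the same way. If $X\in\mathbb N^p$ and $0\le\sigma\le1$, then $\hat F=\frac\sigma2F(X)$ and $\hat\chi=\frac\sigma2\chi(X)$. If $X\ge0$ is real and $\sigma\le0$, both vanish. Consider

$$\sigma'=\sigma_1,\quad\sigma_1'=-\sigma,\quad X'=\hat F(\sigma,Y),\quad Y'=\hat F(-\sigma,X),\quad\lambda'=\hat\chi(\sigma,Y)+\hat\chi(-\sigma,X).$$

This has the form (4), because a linear term is a difference of two rectified terms. Start from $\xi^k=(0,1,X_0,X_1,0)$, so that $\sigma(s)=\sin s$. On $[0,\pi]$ the solution is

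$$Y=X_1,\qquad X=X_0+\tfrac{1-\cos s}{2}F(X_1),\qquad\lambda=\tfrac{1-\cos s}{2}\chi(X_1).$$

Indeed, this $X$ stays on a segment between two configurations, so $X\ge0$ and $Y'=0$. If the run continues, then $X(\pi)=X_2$, and on $[\pi,2\pi]$ the registers exchange roles. By induction, $\lambda$ stays zero until the resting register holds a terminal configuration, and then becomes positive. ∎

**Theorem 1:** There is a family of strictly feasible programs (1) with the same matrices $Q,G,A$, where $\frac12I\preceq Q\preceq3I$ and $A$ has one row, with the following properties. The equilibria of each program form a segment on which only $z$ varies, over $[-1,0]$. Let $u^*$ be the endpoint with $z=0$.

i) For one fixed program in the family, it is undecidable whether the trajectory from a given rational $u_0\in\Omega$ converges to $u^*$. This remains true for $u_0$ in any prescribed neighborhood of $u^*$.

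ii) Given the linear terms $c,d$ of a program in the family, it is undecidable whether the trajectory from $u_0=0$ converges to $u^*$.

**Proof:** Take $B,C$ from Lemma 3. Append all columns $\pm e_l$ to $B$ and corresponding zero rows to $C$. This leaves (4) unchanged, and every vector is now $Bp$ for some $p\ge0$ supported on sources.

Let $M=I-\varepsilon CB$, and let $a^T$ be $\varepsilon$ times the last row of $B$. For rational $\bar x\ge0$ supported on sources, consider the program in $(x,\alpha,\beta)\ge0$:

$$\min\ x^TM(x-\bar x)-\alpha\,a^T(x-\bar x)+\tfrac12\alpha^2+\tfrac12\beta^2+\beta\qquad\text{s.t.}\quad M(x-\bar x)\ge0,\quad\alpha-\beta=0.$$

Fix a rational $\varepsilon$ so small that the Hessian has the stated bounds and $M\mathbf 1>0$. Then $(\bar x+\mathbf 1,1,1)$ is strictly feasible. The network is that of Lemma 2, with the term $\alpha a$ added inside the rectifier for $x$, together with

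$$\dot\alpha=-\alpha+(a^T(x-\bar x)+z)^+,\qquad\dot\beta=-\beta+(-1-z)^+,\qquad\dot z=\beta-\alpha.\tag{5}$$

The points with $x=y=\bar x$, $\alpha=\beta=0$ and $-1\le z\le0$ are equilibria. There are no others. Indeed, the primal solution is unique, and then (5) forces $-1\le z\le0$. The KKT conditions for $x$ give $(y-\bar x)^TM^T(y-\bar x)\le0$, so $y=\bar x$.

Start with $\alpha=\beta=z=0$ and $x(0)=y(0)$, where $B(x(0)-\bar x)=\nu\xi^k$ for a small rational $\nu>0$. For (i), take $\bar x=0$ and choose $x(0)$ accordingly. For (ii), take $x(0)=0$ and choose $\bar x$ accordingly. In both cases $|u_0-u^*|$ can be made as small as we wish.

Only the $\beta$-component of $H(u^*)$ is nonzero, so $H(u^*)^T(u_0-u^*)=0$. By (3), we can choose $\nu$ so that $|z(t)|<1$ for all $t$. Then $\beta\equiv0$ and
$$z(\infty)=-\int_0^\infty\alpha\,dt,\qquad\alpha\ge0 .$$

If $\alpha\equiv0$, Lemma 2 and the homogeneity of (4) give
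$$a^T(x-\bar x)=\varepsilon\nu e^{-t}\lambda(\varepsilon t),$$
and (5) forces $\lambda\le0$ at all times. Conversely, if $\lambda\equiv0$, the trajectory of Lemma 2 together with $\alpha=\beta=z=0$ solves the network. By Lemmas 1 and 3, $u(t)\to u^*$ if and only if the run on $k$ is infinite. ∎

## 5. The Neural Network as a Convex Billiard

Theorem 1 concerns exact equality, and a long run moves $z$ very little. We now show that even a coarse approximation is hard.

Take $Q=I$ and $b=0$, with no constraints $Gx\ge d$. Then $\dot x=-x+(A^Tz-c)^+$ and $\dot z=-Ax$. From $u_0=0$ we get

$$\ddot z+\dot z=-A(A^Tz-c)^+,\qquad z(0)=\dot z(0)=0.\tag{6}$$

This is the heavy ball equation of Polyak (1964). It describes a damped particle in the polyhedron $A^Tz\le c$ with elastic walls. Computing by collisions goes back to Fredkin and Toffoli (1982). Here the table must be convex, with a fixed dimension and a fixed number of walls. Letters are defined afresh in this section.

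Fix a PSPACE-complete language. We use deterministic machines with counters $C_i\in\mathbb Z$. A rule passes from a state $\sigma$ to a state $\sigma'\ne\sigma$, and either adds $\pm1$ to one counter or requires one of $C_i>0$, $C_i\le0$.

Each rule defines an involution, which exchanges every configuration to which the rule applies with its successor. A *round* applies all these involutions in a fixed order. The next lemma combines the tree traversal of Lange *et al.* (2000) with an observation of Dénes (1959).

**Lemma 4:** There is a fixed machine with the following property. From an input word one can compute in polynomial time a configuration and an integer $N$ such that, starting there, some round among the first $N$ ends in state *yes* or *no*. That state is the correct answer, and all counters stay in $[-N,N]$.

**Proof:** Storing the two halves of a tape as integers gives a machine that decides the language with counters in $[0,2^{\mathrm{poly}}]$ (Minsky, 1967; Fischer *et al.*, 1968). Add a sufficiently large reservoir counter that compensates every change, so that the sum of the counters is preserved between original states. Before each original step, check that all counters are nonnegative, and block otherwise.

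Let $\mathcal T$ be the set of configurations whose runs end in the same terminal configuration as ours. By determinism, $\mathcal T$ is a connected component of the configuration graph and is a tree. Only its root has state *yes* or *no*. Its configurations in original states have nonnegative counters with a known sum, and the others are boundedly many steps from these. So both $|\mathcal T|$ and the counters are bounded by a computable $N=2^{\mathrm{poly}}$.

On $\mathcal T$, a round is a product of the transpositions of all edges, each used once. Each factor joins two different cycles, because the edges used before it do not connect its endpoints. The round is therefore a single cycle on $\mathcal T$. ∎

Take one coordinate $q_l$ for each state, one for each counter, and a spare coordinate $q_o$. Number them $l=1,\dots,D$, and add a variable $w\in R^2$. Put

$$\varepsilon=\frac1{20(N+1)},\qquad\tau=\frac{\varepsilon}{6(D+1)},\qquad d_\pm=\frac{(12,\pm5)}{13}.$$

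A *schedule* is a periodic partition of time into closed intervals with integer endpoints. Each interval has a finite list of walls $\nu^T(q,w)\le\beta$. The point $(q,w)$ moves freely and is reflected by the walls of the current interval.

**Lemma 5:** There are a schedule and initial data, computable in polynomial time, whose intervals and wall normals do not depend on the input. Let $T$ be $N$ times the period. The following hold up to an integer time $s_e\le T$.

a) All walls have $\beta\ge1$ and $|\nu|^2\le3$. Those involving $w$ are $q_{\rm yes}\le1+d_+^Tw$ and $q_{\rm no}\le1+d_-^Tw$. The path satisfies $|q_l|\le2.1$.

b) Collisions occur at multiples of $\tau$, one at a time, and never at time $1/2$ or at an endpoint of an interval. The incoming velocity $v$ satisfies $|\nu^Tv|\le|\nu|^2$. At multiples of $\tau$, each current wall has slack zero or at least $\tau$.

c) The variable $w$ rests at $0$ until a time in $[s_e-6.1,s_e-5.9]$. Afterwards its velocity is $d_+$ if the input is in the language, and $d_-$ otherwise.

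**Proof:** The schedule consists of operations lasting 8 time units. In local time, an operation starts with

$$q_l(s)=v_l(s+\theta_l),\qquad v_l=\pm1,\qquad\theta_l=\varepsilon\Big(2C_l-\frac l{D+1}\Big),$$

where $C_l=0$ for coordinates that are not counters. Thus $0<|\theta_l|\le0.1$, and $\theta_l>0$ exactly when $C_l>0$. State $\sigma$ is encoded by $v_\sigma=1$ and all other $v_l=-1$.

The walls $|q_l|\le2$ are present in both halves $[0,4]$ and $[4,8]$. With these alone, each half reverses $v_l$ and preserves $\theta_l$, so the operation does nothing. We modify only the first half.

1. **FLIP$(a)$**, where $a\in\{0,\pm1\}^D$ has $k\le3$ nonzero entries. Add the walls $|a^Tq|\le k$. If $v\ne\pm a$ on the support of $a$, then $|a^Tq|\le2(k-2)+0.1k<k$, and they are not met. Otherwise they are met at times $1-\bar\theta$ and $3-\bar\theta$, where $\bar\theta$ is the mean of $\theta_l$ on the support. Each collision reverses those velocities, so the first half preserves their $v_l$ and $\theta_l$. The operation therefore reverses the signs on the support exactly when they equal $\pm a$.

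2. **ADD$^\pm(i)$.** Replace $q_i\le2$ by $q_i\le2\mp\varepsilon$. If $v_i=1$, this changes $\theta_i$ by $\pm2\varepsilon$, and hence $C_i$ by $\pm1$. Otherwise it does nothing.

3. **READ$(i)$**, used when $v_i=-1$. Add $q_i\le1$, and add $q_i\ge-1$ during $[0,1]$ only. If $\theta_i>0$, the coordinate bounces at times $1-\theta_i$ and $3-\theta_i$. If $\theta_i<0$, the temporary wall is gone before it arrives, and it meets neither added wall. The result is $v_i=\operatorname{sgn}\theta_i$, with $\theta_i$ unchanged.

4. **ERASE$(i)$**, used when $v_i=\operatorname{sgn}\theta_i$. Add $q_i\ge-1$, and add $q_i\le1$ during $[3,4]$ only. If $\theta_i>0$, the coordinate returns below $1$ at time $3-\theta_i<3$ and meets neither added wall. If $\theta_i<0$, it bounces at $1-\theta_i$ and at $3-\theta_i>3$. The result is $v_i=1$, with $\theta_i$ unchanged.

The operation SWAP$(l,l')=$ FLIP$(e_l-e_{l'})$ exchanges $v_l$ and $v_{l'}$. The involution of a rule $\sigma\to\sigma'$ that adds $\pm1$ to $C_i$ is the sequence

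$$\text{SWAP}(\sigma,i),\ \ \text{ADD}^\pm(i),\ \ \text{SWAP}(\sigma',i),\ \ \text{ADD}^\mp(i),\ \ \text{SWAP}(\sigma,i).$$

For a rule that requires $\operatorname{sgn}\theta_i=\chi$, put $Y_\sigma=\text{FLIP}(\chi e_i+e_\sigma-e_o)$ and use

$$\text{READ}(i),\ \ Y_\sigma,\ \ Y_{\sigma'},\ \ Y_\sigma,\ \ \text{ERASE}(i),\ \ \text{FLIP}(e_i).$$

If the test fails, or the state is neither $\sigma$ nor $\sigma'$, no $Y$ acts. Otherwise two consecutive $Y$'s act. They exchange $\sigma$ and $\sigma'$ and restore $v_i$ and $v_o$.

One period consists of a round, followed by an operation whose first half has the two additional walls in (a). These are first met when the state is *yes* or *no*, within $0.1$ of local time 1. The collision stops the corresponding coordinate at $1$ and gives $w$ the velocity $d_+$ or $d_-$. Let $s_e$ be local time 7 of this operation. Lemma 4 gives (c).

Collisions with the outer walls occur within $0.15$ of local times 2 and 6. They are distinct because the $\theta_l$ are distinct modulo $\varepsilon$. An operation has at most two other collisions, within $0.1$ of times 1 and 3. Since $\theta_l\in6\tau\mathbb Z$ and $\theta_l\neq0$, all collision times are multiples of $\tau$ and avoid the endpoints. At multiples of $\tau$ the slacks are multiples of $\tau$, except that of the unused wall for $w$, which is at least $0.9$. The remaining assertions follow from the listed walls. ∎

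The next lemma shows that elastic walls reproduce such a path with an error polynomial in the number of steps.

**Lemma 6:** Let a polytope have slacks $g_j(\zeta)=\beta_j-n_j^T\zeta$ with $|n_j|\ge m$. Let $\zeta(s)$ be a path in it with speed at most $S$, affine between the times $s_k=s_0+k\tau$, $0\le k\le J+1$. Let $\tau,\rho\le1$ and $0<\mu\le\rho/(48J^2)$. Assume:

i) At each $s_k$, the path is on at most one wall and at distance at least $\rho$ from the others. It is not on the same wall at two consecutive $s_k$.

ii) For $1\le k\le J$, we have $|\zeta'(s_k+)-R_k\zeta'(s_k-)|\le\mu$. Here $R_k$ is the reflection in that wall, or the identity if there is none.

Suppose that $\omega\ge14(S+1)/(m\mu)$ and

$$Z''=-\omega^2\sum_j(-g_j(Z))^+n_j+\psi(s),\qquad|\psi|\le\mu/2.\tag{7}$$

If $Z$ and $Z'$ are within $\mu$ of $\zeta$ and $\zeta'$ at time $s_1-\tau/2$, then they are within $\rho/4$ of them at time $s_J+\tau/2$.

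**Proof:** We show by induction that the position and velocity errors at $s_k-\tau/2$ are at most $3k^2\mu$ and $3k\mu$.

On the cell $[s_k-\tau/2,s_k+\tau/2]$, first solve (7) keeping only the wall touched at $s_k$, if any. Let $Z_0$ be the tangent line of $Z$ at the left end. On the cell it is within $3k(k+1)\mu\le\rho/4$ of the incoming line of $\zeta$.

Suppose that wall $j$ is touched. Put $\delta=\mu/2$ and $\omega_j=\omega|n_j|$. Let $\eta$ and $\eta_0$ be the signed distances of $Z$ and $Z_0$ from the wall. By (i), $\eta_0$ falls from at least $\rho/4$ to at most $-\rho/4$. So $U=-\eta_0'$ lies in $[\rho/2,S+1]$, and $7U/\omega_j\le\delta$. The quantity
$$W=\big(\eta'^2+\omega_j^2((-\eta)^+)^2\big)^{1/2}$$
satisfies $|W'|\le\delta$, so $|W-U|\le\delta$.

Until the first contact, $|\eta-\eta_0|$ is at most $\delta$ times the elapsed time. Contact therefore begins at some time $t_1$ in the cell. During contact,

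$$\eta(t_1+t)\ge\big(-W(t_1)\sin\omega_jt-\delta\big)/\omega_j.$$

The right side is positive at $t=3\pi/(2\omega_j)$, so contact lasts less than $5/\omega_j$. During it, $|\eta|\le2U/\omega_j$ and $|\eta_0|\le\delta+5U/\omega_j<\rho/4$. Hence contact ends inside the cell, and afterwards $\eta'=W>0$. Integrating over the free parts gives
$$\big|\eta-|\eta_0|\big|\le\delta+7U/\omega_j\le\mu$$
throughout the cell. Tangential position and velocity differ from those of $Z_0$ by at most $\delta$.

Let *folding* reflect points beyond the wall and fix the others. It is 1-Lipschitz. We have shown that $Z$ is within $2\mu$ of the folded line $Z_0$, and that its final velocity is within $\mu$ of $R_kZ_0'$. The same bounds hold without folding if no wall is touched.

By (ii), $\zeta$ is within $\mu$ of its own folded incoming line. Thus, on the cell,
$$|Z-\zeta|\le3k(k+1)\mu+3\mu\le3(k+1)^2\mu\le\rho/4,$$
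and the velocity error grows by at most $2\mu$. The omitted walls are at distance at least $\rho/2$ from $\zeta$ on the cell, so they are never met. By uniqueness, this solution is the solution of (7). ∎

**Theorem 2:** There are fixed integers $n,r$ with the following property. From an input of the fixed PSPACE-complete language, one can compute in polynomial time rational $A\in R^{r\times n}$ and $c\in R^n$ such that:

i) The program $\min\{\frac12|x|^2+c^Tx:Ax=0,\ x\ge0\}$ is strictly feasible, has solution $0$, and has all its multipliers in $[-2,2]^r$.

ii) From $u_0=0$, the multiplier $z(t)$ converges to a point within $1/100$ of $(0,d_+)$ if the input is in the language, and within $1/100$ of $(0,d_-)$ otherwise.

In particular, computing $\lim z(t)$ to within $1/4$ is PSPACE-hard for a fixed number of neurons.

**Proof:** Put $\rho=\tau/2$, $\mu=\rho\tau^2/(48T^2)$ and $m=\mu/2$.

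*Step 1: replacing the schedule by a clock.* Let the intervals of one period have lengths $L_1,\dots,L_I$. Fix rational unit vectors $a_1,\dots,a_I\in R^2$ with strictly increasing angles in $[0,\pi)$. The vectors $L_1a_1,\dots,L_Ia_I,-L_1a_1,\dots,-L_Ia_I$ are the successive sides of a convex polygon. Let $P(s)$ traverse it at unit speed, so that each side corresponds to an interval of the schedule.

At each vertex, place a *mirror* whose normal is the difference of the two adjacent directions, scaled to have length at least 1. It meets the polygon only at that vertex, and $P$ obeys the reflection law there.

Let $\lambda_j$ be the signed distance to the line of side $j$, positive inside. There is a fixed rational $\kappa>0$ such that, at multiples of $\tau$, each $\lambda_j(P(s))$ and each distance to a mirror is zero or at least $\kappa\tau$. Set

$$\Lambda=\frac{10}{\kappa\tau m},\qquad p(s)=\Lambda P(s),\qquad\ell_j(p)=\frac{10}{\kappa\tau}\lambda_j(p/\Lambda).$$

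Then $|\nabla\ell_j|=m$. Along the path, $\ell_j=0$ on side $j$, and $\ell_j\ge10$ at all other multiples of $\tau$. Scale the mirrors by $\Lambda$. For every side $j$ and every wall of its interval, impose the permanent wall

$$\nu^T(q,w)\le\beta+\ell_j(p).\tag{8}$$

Off side $j$, its slack at multiples of $\tau$ exceeds 1, because $\nu^T(q,w)\le6.3$. On side $j$, it agrees with the scheduled wall.

Its normal $\mathbf n$ is obtained from $\nu$ by adding a component of length $m$, orthogonal to the clock velocity on side $j$. So $|\mathbf n|\le2$. By Lemma 5(b), the two reflection laws differ by at most
$$2|\nu^Tv|\,\left|\frac{\mathbf n}{|\mathbf n|^2}-\frac{\nu}{|\nu|^2}\right|=\frac{2|\nu^Tv|\,m}{|\mathbf n|\,|\nu|}\le2m=\mu .$$

*Step 2: starting from rest.* The path $(p,q,w)$ has constant squared speed $R=\Lambda^2+D$. Put $s_*=1/2$ and add a coordinate $h=(R-\frac14)(s-s_*)$. The path $\zeta=(h,p,q,w)$ has the rational speed $S=R+\frac14$. With $v_*=\zeta'(s_*)$, add the wall

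$$v_*^T(\zeta-\zeta(s_*))/S\ge0.\tag{9}$$

Its slack grows at rate at least $((R-\frac14)^2-R)/S\ge1$. Redefine the path on $[s_*-\tau,s_*]$ by $\zeta(s_*-s)=\zeta(s_*+s)$, so that it reflects from (9) at $s_*$.

Finally, add the bounding walls
$$\ell_j(p)\ge-1,\qquad|q_l|\le3,\qquad|h|\le ST+1,\qquad|w_i|\le2/\gamma .$$
Where their slacks are at least $-0.1$, the variables $(h,p,q)$ lie in a set of diameter at most a computable $\Gamma\ge10$, independent of $\gamma$. Choose

$$\omega=\frac{14(S+1)}{m\mu},\qquad\gamma=\min\Big\{\frac\mu{2S},\frac1{1000\,\Gamma}\Big\}.$$

The resulting polytope has dimension $r=D+5$ and a fixed number $n$ of walls. The path $\zeta$ on $[s_*-\tau,s_e]$ satisfies the hypotheses of Lemma 6.

*Step 3: the computation.* Solve (7) with $\psi=-\gamma Z'$, starting at rest from $Z(s_*)=\zeta(s_*)-v_*/\omega$. Only (9) is violated initially. The energy is nonincreasing, so
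$$|Z'|^2+\omega^2\sum_j((-g_j(Z))^+)^2\le S^2 .$$
Hence $|\psi|\le\mu/2$, and all slacks stay above $-0.1$ forever.

Extend $Z$ backwards with $\psi=0$. It equals $\zeta(s_*)-\omega^{-1}v_*\cos\omega(s-s_*)$ back to time $s_*-\pi/(2\omega)$, and before that it moves with velocity $-v_*$. At $s_*-\tau/2$, its velocity error is zero and its position error is $\pi S/(2\omega)\le\mu$. So Lemma 6 applies.

Let $d$ be the correct one of $d_\pm$, and put $\hat s=s_e-\tau/2$. We have $d_+^Td_-=119/169$ and $\rho/4<10^{-3}$. The $w$-part of $Z$ therefore satisfies

$$|w'(\hat s)-d|<10^{-3},\qquad|w(\hat s)|\le7,\qquad d_\pm^Tw(\hat s)\ge4.$$

*Step 4: the limit.* As long as no wall involving $w$ is violated,

$$w(s)=w(\hat s)+\gamma^{-1}\big(1-e^{-\gamma(s-\hat s)}\big)w'(\hat s).$$

Both $d_\pm^Tw$ then increase. So the walls (8) involving $w$ have slack at least $1-1.1+4-3.1>0$, and also $|w|<2/\gamma$. The wall (9) does not involve $w$. The formula thus holds for all $s\ge\hat s$, and
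$$|\gamma w(\infty)-d|<2\cdot10^{-3}.$$

Put $z(t)=\gamma\big(Z(s_*+t/\gamma)-Z(s_*)\big)$. This solves (6), where the columns of $A$ and the entries of $c$ are
$$A_j=\omega n_j/\gamma,\qquad c_j=\omega g_j(Z(s_*)).$$
These are rational numbers with polynomially many bits. The coordinates of $z$ other than the last two have norm at most $\gamma\Gamma\le10^{-3}$. Together with Lemma 1, this proves (ii).

The set $\{z:A^Tz\le c\}$ is a translated and scaled copy of the polytope, and lies in $[-2,2]^r$. It is nonempty, so $x=0$ is optimal and this set is the multiplier set. It is bounded, so the columns of $A$ positively span $R^r$, and $Ax=0$ for some $x>0$. This proves (i). ∎

## 6. Examples

Both examples are solved in closed form.

**Example 1:** Minimize $\frac12\alpha^2+\frac12\beta^2+\beta$ subject to $\alpha=\beta\ge0$. Start from $\alpha=a\in[0,1]$ and $\beta=z=0$. Then
$$\alpha=ae^{-t},\qquad\beta=0,\qquad z=-a(1-e^{-t}).$$
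Every multiplier in $[-1,0]$ is selected by some initial state. This is the recording device (5) of Theorem 1.

**Example 2:** Minimize $|x|^2$ over $x\in R^4_+$ subject to

$$x_1-x_3+x_4\ge0,\quad x_2+x_3-x_4\ge0,\quad x_1-x_2+x_3\ge0,\quad-x_1+x_2+x_4\ge0.$$

This is the program of Lemma 2 for $\xi_1'=\xi_2$, $\xi_2'=-\xi_1$, with $\varepsilon=1$ and $\bar x=0$. From $x(0)=y(0)=(0,0,1,0)$ we obtain
$$x_1-x_2=e^{-t}\sin t,\qquad x_3-x_4=e^{-t}\cos t .$$
The state converges while its rectifiers switch forever. This is the clock of Lemma 3.

## Conclusions

The network converges on every feasible program (1), but a fixed number of neurons is enough to make its choice of multiplier unpredictable. Whether the limit is exactly a prescribed KKT point is undecidable for one well-conditioned program. With weights of polynomially many bits, approximating the limit to constant accuracy is PSPACE-hard. By (6), the latter also holds for the heavy ball equation on a convex piecewise quadratic function of a fixed number of variables.

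The numbers of neurons in our constructions are large, and we have not tried to reduce them. We also do not prove that the approximation problem belongs to PSPACE. Its exact complexity remains open.
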